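\documentclass[a4paper,fleqn]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\vett}{\mathbf}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathcal T}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Limits to the Recovery of Step Lengths in High-Dimensional Pearson Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
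Bignamini, Casini and Martinelli proved that the norm of a Pearson random walk in $\R^d$ tends almost surely, as $d\to+\infty$, to the Euclidean norm of the vector $\vett L$ of its step lengths. We determine how much more of $\vett L$ survives in the limit, by computing the tail $\sigma$-field of the sequence of norms under three couplings of the dimensions. If the directions in different dimensions are independent, it is generated exactly by $|\vett L|_2$, $|\vett L|_4$ and $|\vett L|_6$. If they come from truncating and normalising fixed Gaussian sequences, it is generated by the unordered family of all the lengths. We construct a third coupling under which, if at least two steps are non-zero, only functions of $|\vett L|_2$ can be recovered. The main tool is a sharp estimate of the Hellinger distance between two walks, uniform in the number and in the lengths of the steps.
\end{abstract}

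\section{Introduction}
The walk proposed by \cite{Pearson} is a sum of planar steps with independent uniform directions. Its version in dimension $d\geq2$ is
\[
\vett S_{d,n}:=\sum_{i=1}^nL_i\vett U_i^{(d)},
\]
where the $\vett U_i^{(d)}$ are independent and uniform on the unit sphere of $\R^d$, and the vector $\vett L=(L_1,\ldots,L_n)$ of non-negative lengths is independent of them. By \citet[Theorem 4.3]{BCM}, whatever the law of $\vett L$,
\begin{equation}\label{eq:BCM}
\lim_{d\to+\infty}|\vett S_{d,n}|_2=|\vett L|_2\qquad\text{almost surely (a.s.).}
\end{equation}
Such a statement requires the walks of all dimensions to live on one probability space. That paper gives two constructions, which we call the nested and the independent coupling, and its proof of \eqref{eq:BCM} works for every coupling. We ask how far \eqref{eq:BCM} can be improved: which other functions of $\vett L$ can be read off a.s.\ from the norms in high dimensions? The next example shows that there is an obstruction, and that it depends on the coupling.

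\begin{example}\label{ex:intro}
Consider the five-step walks with deterministic lengths
\[
\ell=(3,7,10,16,16),\qquad \ell'=(4,5,12,14,17).
\]
This pair is known from the literature on equal sums of like powers: for both vectors, the sums of the first, second, fourth and sixth powers are $52$, $670$, $143554$ and $34672810$. Under the independent coupling, the two laws of the whole sequence $\{\vett S_{d,5}\}_{d\geq2}$ are equivalent (Corollary \ref{cor:sing}). Thus every a.s.\ statement about the first sequence also holds for the second, although the walks have no step length in common. Under the nested coupling the two laws are mutually singular (Theorem \ref{thm:nested}).
\end{example}

Beyond \eqref{eq:BCM}, earlier work mostly concerns the fluctuations of the norm. Their asymptotic normality follows from \cite{Stam} for a fixed number of steps, and is proved in \cite{Grundmann} and \cite{KM} for a growing number of i.i.d.\ lengths with finite fourth moment. Densities and moments for unit steps are computed in \cite{BSV}. For Wishart matrices, \cite{BDER} showed that triangles carry the first departure from Gaussianity, and \cite{CW} obtained a hierarchy of finer approximations when the size of the matrix is small compared with $d$. These results suggest statistics that see more than $|\vett L|_2$. We know of no earlier result that bounds what an arbitrary statistic of the sequence of norms can see.

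In Section \ref{sec:classical} we compute the tail $\sigma$-field $\T$ of $\{|\vett S_{d,n}|_2\}_{d\geq2}$, for an arbitrary law of $\vett L$. Under the independent coupling (Theorem \ref{thm:indep}),
\[
\T=\sigma\left(|\vett L|_2,\ |\vett L|_4,\ |\vett L|_6\right),
\]
so \eqref{eq:BCM} can be improved by two norms and by nothing else. We also find the optimal speeds of recovery when $\vett L$ is deterministic with at least three distinct positive entries (Theorem \ref{thm:rates}). Under the nested coupling all the lengths are recovered, up to their order (Theorem \ref{thm:nested}). Finally, we construct a coupling under which, if at least two steps are non-zero, only functions of $|\vett L|_2$ are recovered (Theorem \ref{thm:frozen}). Hence \eqref{eq:BCM} is optimal among the recovery results valid for all couplings.

The result for the independent coupling rests on Theorem \ref{thm:hell}, which gives the leading term of the Hellinger distance between two walks whose lengths share their first even power sums. Its error does not depend on the number or on the lengths of the steps. This allows us to treat, in Section \ref{sec:general}, lengths that change with $d$. Section \ref{sec:examples} contains applications, among them the Dirichlet walk.

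\section{Notation}
We complete every sub-$\sigma$-field of the underlying probability space by the null sets. The tail $\sigma$-field of a sequence $\{Y_i\}$ is $\bigcap_D\sigma(Y_i:i\geq D)$. A Borel set of sequences is a \emph{tail set} if it is invariant under changes of finitely many coordinates. We write $\varphi$ for the standard Gaussian density, $\He_k$ for the monic Hermite polynomials, so that $\int\He_k^2\varphi=k!$, and $\Cat_k=\binom{2k}{k}/(k+1)$ for the Catalan numbers. Constants $C,C_k,\ldots$ may change from line to line and depend only on their subscripts. We write $a_d\approx b_d$ if $a_d/b_d$ stays between two positive constants.

For $\ell\in[0,+\infty)^n$ and $k\in\N$ we set
\[
p_k(\ell):=|\ell|_{2k}^{2k}=\sum_i\ell_i^{2k},\qquad e_k(\ell):=\sum_{i_1<\dots<i_k}\ell_{i_1}^2\cdots\ell_{i_k}^2,\qquad s(\ell):=\sqrt{e_2(\ell)}.
\]
By the Newton identities, $e_k-(-1)^{k-1}p_k/k$ is a polynomial in $p_1,\ldots,p_{k-1}$ that does not depend on $n$. So $(e_1,\ldots,e_k)$ and $(|\ell|_2,|\ell|_4,\ldots,|\ell|_{2k})$ determine each other, and $(e_1,\ldots,e_n)$ determines $\ell$ up to a permutation. We call $\ell$ \emph{non-degenerate} if $s>0$, that is, if at least two entries are positive. We put
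\[
R_d(\ell):=\Big|\sum_i\ell_i\vett U_i^{(d)}\Big|_2^2=e_1+2\sum_{i<j}\ell_i\ell_j\langle\vett U_i^{(d)},\vett U_j^{(d)}\rangle,
\qquad X_d(\ell):=\frac{\sqrt d\,(R_d(\ell)-e_1)}{2s},
\]
the latter for non-degenerate $\ell$, and we denote by $\mu_d^\ell$ the law of $R_d(\ell)$. Primed quantities refer to a second vector $\ell'$.

The Hellinger distance between probability measures with densities $f,g$ is $H:=\|\sqrt f-\sqrt g\|_{L^2}$. It bounds the difference of the probabilities of any event; moreover $H^2$ is jointly convex and $H^2\leq\|f-g\|_{L^1}$. For countable products, by \cite{Kakutani},
\begin{equation}\label{eq:product}
1-\tfrac12H^2\Big(\bigotimes_i\mu_i,\bigotimes_i\nu_i\Big)=\prod_i\Big(1-\tfrac12H^2(\mu_i,\nu_i)\Big).
\end{equation}
In particular the squared distance of the products is at most $\Sigma:=\sum_iH^2(\mu_i,\nu_i)$. We use the Kakutani dichotomy in the following form.
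\begin{itemize}
\item If $\Sigma<+\infty$, the products agree on tail sets. They are not mutually singular unless some pair $\mu_i,\nu_i$ is, and they are equivalent if every pair is.
\item If $\Sigma=+\infty$, some tail set has measure $1$ for one product and $0$ for the other.
\end{itemize}
The position of a walk is its norm times an independent uniform direction. Hence the Hellinger distance, equivalence and singularity of two walks in $\R^d$ can be checked on the laws of their squared norms.

\section{Properties of the walk with deterministic lengths}
Let $V$ be the first coordinate of a uniform unit vector of $\R^d$. Its density is proportional to $(1-v^2)^{(d-3)/2}$ on $(-1,1)$.

\begin{lemma}\label{lem:split}
Let $d\geq2$ and let $\ell\in[0,+\infty)^n$ be non-degenerate.
\begin{enumerate}
\item The vector $\ell$ splits into two subvectors $\ell_A,\ell_B$ with $e_1(\ell_A)e_1(\ell_B)\geq s^2/2$, and
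\begin{equation}\label{eq:split}
R_d(\ell)\stackrel d=R_A+R_B+2\sqrt{R_AR_B}\,V,
\end{equation}
where $R_A\sim\mu_d^{\ell_A}$, $R_B\sim\mu_d^{\ell_B}$ and $V$ are independent.
\item The law $\mu_d^\ell$ is equivalent to the Lebesgue measure on the interval $\big[(2|\ell|_\infty-|\ell|_1)_+^2,\,|\ell|_1^2\big]$, whose interior contains $e_1$.
\item For fixed $n$ and $d$, $H(\mu_d^\ell,\mu_d^{\ell'})\to0$ as $\ell'\to\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a uniformly random splitting, $e_1(\ell_A)e_1(\ell_B)$ has mean $e_2/2$. The two partial walks are independent and isotropic, which gives \eqref{eq:split}.

For the second statement we may assume $\ell_1\geq\dots\geq\ell_n>0$. Given that the norm after $n-1$ steps is $r>0$, the final norm has a positive density exactly on $(|r-\ell_n|,r+\ell_n)$. This settles $n=2$. If $r$ has a positive density exactly on $(a,b)$, where $b\geq\ell_n$, it follows that the final norm has one exactly on $((a-\ell_n)_+,b+\ell_n)$. We conclude by induction, noting that $e_1$ is the mean of $\mu_d^\ell$.

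Finally, keep the splitting and the directions fixed. Then $R_A,R_B$ are continuous functions of the lengths and are a.s.\ positive at $\ell$. The density of $a+bV$ is continuous in $L^1$ as a function of $(a,b)\in\R\times(0,+\infty)$. Dominated convergence gives the third statement.
\end{proof}

When we expand the square or the cube of $R_d-e_1$, the terms in which some index occurs an odd number of times have mean zero. What remains are the repeated pairs, with $\E\langle\vett U_1,\vett U_2\rangle^2=d^{-1}$, and the triangles, with $\E[\langle\vett U_1,\vett U_2\rangle\langle\vett U_2,\vett U_3\rangle\langle\vett U_3,\vett U_1\rangle]=d^{-2}$. Hence
\begin{equation}\label{eq:low}
\E[R_d]=e_1,\qquad\E\left[(R_d-e_1)^2\right]=\frac{4e_2}{d},\qquad\E\left[(R_d-e_1)^3\right]=\frac{48e_3}{d^2}.
\end{equation}
So $X_d(\ell)$ has mean $0$ and variance $1$. For $k\geq3$ we write its $k$-th cumulant as
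\[
k!\,d^{1-k/2}\lambda_k,\qquad\lambda_k=\lambda_k(d,\ell).
\]
By \eqref{eq:low}, $\lambda_3=e_3/s^3$.

\begin{prop}\label{prop:cum}
Let $k\geq3$, $d\geq2$ and let $\ell$ be non-degenerate.
\begin{enumerate}
\item There are a number $c_{k,d}>0$ and a polynomial $\Pi_{k,d}$, independent of $n$ and $\ell$, such that
\begin{equation}\label{eq:triang}
\lambda_k=\frac{c_{k,d}\,e_k+\Pi_{k,d}(e_1,\ldots,e_{k-1})}{s^k},\qquad\Big|c_{k,d}-\frac{\Cat_{k-1}}2\Big|\leq\frac{C_k}{d}.
\end{equation}
\item We have $|\lambda_k|\leq20^k$. In particular $\E|X_d(\ell)|^m\leq C_m$ for every $m\in\N$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $j_1<j_2<\dots$ be the positive zeros of the Bessel function $J_{d/2-1}$, and let $(a)_k=a(a+1)\cdots(a+k-1)$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$. For $\xi\in\mathbb C^d$ and $Q=\langle\xi,\xi\rangle$,
\begin{equation}\label{eq:bessel}
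\E\exp\Big\langle\xi,\sum_i\ell_i\vett U_i^{(d)}\Big\rangle=\sum_{k\geq0}\frac{\E[R_d^k]\,Q^k}{4^kk!\,(d/2)_k}=\prod_{i=1}^n\prod_{m\geq1}\Big(1+\frac{\ell_i^2Q}{j_m^2}\Big).
\end{equation}
The first equality follows from isotropy (see \citealp[Remark 2.19]{BSV}, for unit steps). The second follows from independence and the product formula for the Bessel function \citep[\S15.41]{Watson}. By \cite{Kishore}, the sums $\rho_k:=\sum_mj_m^{-2k}$ satisfy $\rho_1=1/(2d)$ and $(d/2+k-1)\rho_k=\sum_{h=1}^{k-1}\rho_h\rho_{k-h}$ for $k\geq2$. Thus $b_k:=2d^{2k-1}\rho_k$ satisfies
\[
b_1=1,\qquad b_k=\frac{d}{d+2k-2}\sum_{h=1}^{k-1}b_hb_{k-h}.
\]
Comparison with the Catalan recursion gives $0\leq\Cat_{k-1}-b_k\leq C_k/d$. In particular $j_1^{-2k}\leq\rho_k\leq4^kd^{1-2k}$ for all $k$, so that $j_1\geq d/2$.

\emph{Proof of 1.} For small $Q$ the product in \eqref{eq:bessel} equals $\exp\sum_k(-1)^{k-1}\rho_kp_kQ^k/k$. Hence the $k$-th moment of $R_d$ is $4^kk!(d/2)_k\rho_ke_k$ plus a polynomial in $e_1,\ldots,e_{k-1}$, and the same is true of its $k$-th cumulant. After rescaling we obtain \eqref{eq:triang}, with $c_{k,d}=\frac12b_k\prod_{h=1}^{k-1}(1+2h/d)$.

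\emph{Proof of 2.} We show that $\E\,\ee^{zX_d}$ has no zeros in the complex disc $|z|\leq\sqrt d/20$, and we bound its logarithm there. Let $\ell_1$ be the largest length and $r:=e_1-\ell_1^2$. Since $2s^2=\sum_i\ell_i^2(e_1-\ell_i^2)\geq e_1r$, we have
\begin{equation}\label{eq:elem}
r\leq\sqrt2\,s,\qquad\ell_1^2r\leq s^2,\qquad\ell_i^2\leq\ell_1\ell_i\leq s\quad(i\geq2).
\end{equation}
Put $\tau:=z\sqrt d/s$, so that $|\tau|\leq d/(20s)$, and let $\vett S'$ be the sum of the steps $2,\ldots,n$. By isotropy we may replace the first direction by a fixed unit vector $\vett v$. Let $\vett G$ be an independent standard Gaussian vector, $\xi:=\tau\ell_1\vett v+\sqrt\tau\,\vett G$ and $Q:=\langle\xi,\xi\rangle$. By \eqref{eq:bessel},
\begin{equation}\label{eq:HS}
\ee^{\tau r/2}\,\E\,\ee^{zX_d}=\E\,\ee^{\tau\ell_1\langle\vett v,\vett S'\rangle+\tau|\vett S'|_2^2/2}=\E\,\ee^{\langle\xi,\vett S'\rangle}=\E\prod_\alpha(1+\gamma_\alpha Q),
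\end{equation}
where $\alpha=(i,m)$ with $i\geq2$, and $\gamma_\alpha:=\ell_i^2/j_m^2\leq4\ell_i^2/d^2$. We set
\[
g:=\sum_\alpha\gamma_\alpha=\frac r{2d},\qquad\Lambda:=2d|\tau|+4|\tau|^2\ell_1^2\leq d^2\Big(\frac1{10s}+\frac{\ell_1^2}{100s^2}\Big).
\]
Then \eqref{eq:elem} yields
\begin{equation}\label{eq:small}
4|\tau|g\leq\frac12,\qquad\Lambda\gamma_\alpha\leq\frac12,\qquad\Lambda g\leq\frac d{10},\qquad\frac{|\tau|r}2\leq\frac d{20}.
\end{equation}

For $\tau>0$, $Q/\tau$ is a non-central chi-squared variable, and the cumulants of $Q$ are
\[
y_h=(h-1)!\,(2\tau)^{h-1}(d\tau+h\tau^2\ell_1^2).
\]
So $\E[Q^m]$ is the sum of $\prod_By_{|B|}$ over the partitions of an $m$-element set into blocks $B$. This identity is polynomial in $\tau$, hence it holds for complex $\tau$. For a finite set $M$ of indices let $\Xi_M:=\E\prod_{\alpha\in M}(1+\gamma_\alpha Q)$. Expanding the product and isolating the block that contains a given $\alpha\in M$, we get
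\begin{equation}\label{eq:rec}
\Xi_M=\Xi_{M\setminus\{\alpha\}}+\sum_{B:\ \alpha\in B\subseteq M}y_{|B|}\Big(\prod_{\beta\in B}\gamma_\beta\Big)\Xi_{M\setminus B}.
\end{equation}
Following the inductive method for polymer models \citep{Dobrushin}, we claim that
\begin{equation}\label{eq:claim}
\Xi_M\neq0,\qquad\big|\Xi_M/\Xi_{M\setminus\{\alpha\}}-1\big|\leq\Lambda\gamma_\alpha\quad\text{for all }\alpha\in M.
\end{equation}
We have $\Xi_\emptyset=1$. If \eqref{eq:claim} holds for the proper subsets of $M$, then $|\Xi_{M\setminus B}|\leq2^{|B|-1}|\Xi_{M\setminus\{\alpha\}}|$ in \eqref{eq:rec}. The sum of $\prod_{\beta\in B}\gamma_\beta$ over the sets $B\ni\alpha$ of size $h$ is at most $\gamma_\alpha g^{h-1}/(h-1)!$. Therefore, by \eqref{eq:small},
\[
\big|\Xi_M/\Xi_{M\setminus\{\alpha\}}-1\big|\leq\gamma_\alpha\sum_{h\geq1}(4|\tau|g)^{h-1}\big(d|\tau|+h|\tau|^2\ell_1^2\big)\leq\Lambda\gamma_\alpha\leq\frac12,
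\]
which proves the claim.

It follows that $\big|\log|\Xi_M|\big|\leq2\Lambda g\leq d/5$. The partial products in \eqref{eq:HS} are dominated by the integrable variable $\exp(|\ell|_1|Q|^{1/2})$, so this bound passes to the full product. Thus $F(z):=\log\E\,\ee^{zX_d}$ is analytic on the closed disc of radius $\varrho:=\sqrt d/20$, where $|\operatorname{Re}F|\leq d/2$. Its $k$-th Taylor coefficient is
\[
d^{1-k/2}\lambda_k=\frac1{\pi\varrho^k}\int_0^{2\pi}\operatorname{Re}F(\varrho\ee^{\ii\theta})\,\ee^{-\ii k\theta}\,d\theta,
\]
which has modulus at most $d\varrho^{-k}=20^kd^{1-k/2}$.
\end{proof}

We now turn these bounds into an expansion of the square root of the density. The formal part is the classical Edgeworth scheme, see \citet[Chapter VI]{Petrov}.

\begin{prop}\label{prop:edge}
There are universal polynomials $q_j$ in $x,\lambda_3,\ldots,\lambda_{j+2}$ such that $q_1=\frac12\lambda_3\He_3$, the difference $q_j-\frac12\lambda_{j+2}\He_{j+2}$ does not involve $\lambda_{j+2}$, and the following holds. For all $J\in\N$, $d\geq2$ and non-degenerate $\ell$, the density $f$ of $X_d(\ell)$ satisfies
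\[
\Big\|\sqrt f-\sqrt\varphi\Big(1+\sum_{j=1}^Jd^{-j/2}q_j\Big)\Big\|_{L^2}\leq C_J\,d^{-(J+1)/2}.
\]
\end{prop}
\begin{proof}
Write $\exp\big(\sum_{k\geq3}w^{k-2}\lambda_kz^k\big)=1+\sum_{j\geq1}w^jP_j(z)$, and let $\widetilde P_j(x)$ be obtained from $P_j$ by replacing each $z^m$ with $\He_m(x)$. We define $q_j$ by the identity of formal series $(1+\sum_jw^jq_j)^2=1+\sum_jw^j\widetilde P_j$. These polynomials have the stated form. By Proposition \ref{prop:cum}, their coefficients as polynomials in $x$ are bounded by $C_j$. We may therefore assume that $d$ is large in terms of $J$. Set
\[
\eps:=d^{-1/2},\qquad N:=2J+2,\qquad g:=\varphi\Big(1+\sum_{j\leq N}\eps^j\widetilde P_j\Big).
\]
We first prove that
\begin{equation}\label{eq:L1}
\|f-g\|_{L^1}\leq C_N\eps^N.
\end{equation}

Let $|t|\leq\eps^{-1/4}$. The function $w\mapsto\exp\big(\sum_{k\geq3}w^{k-2}\lambda_k(\ii t)^k\big)$ is analytic and bounded by $\ee$ on the disc of radius $\frac12(20+20|t|)^{-3}$, and this radius exceeds $2\eps$. Its value at $w=\eps$ is $\ee^{t^2/2}\hat f(t)$, where $\hat f(t)=\E\,\ee^{\ii tX_d}$. The Cauchy estimates give
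\begin{equation}\label{eq:lowfreq}
|\hat f(t)-\hat g(t)|\leq C_N\eps^{N+1}(1+|t|)^{3N+3}\ee^{-t^2/2}.
\end{equation}

For larger $t$ we use \eqref{eq:split} and the event $E:=\{R_A\geq e_1(\ell_A)/2,\ R_B\geq e_1(\ell_B)/2\}$. If the first inequality fails, then $\ell_A$ is non-degenerate and $|X_d(\ell_A)|\geq\sqrt d/4$, and likewise for the second. So $\P(E^c)\leq C_m\eps^m$ for every $m$, by Proposition \ref{prop:cum}. Let $f_E$ be the density of the measure $\P(X_d\in\cdot\,,E)$.

On $E$, the variable $X_d$ has the form $a+b\sqrt d\,V$, where $a,b$ are functions of $(R_A,R_B)$ and $b\geq1/\sqrt8$. The density of $\sqrt d\,V$ is a bounded multiple of $(1-x^2/d)_+^{(d-3)/2}$. For $d\geq4m+6$ it is of class $C^m$, with $m$-th derivative bounded by $C_m(1+|x|)^m\ee^{-x^2/4}$. Hence $|\hat f_E(t)|\leq C_m|t|^{-m}$. We use this bound for $|t|>\eps^{-1/4}$, and \eqref{eq:lowfreq} together with $|\hat f-\hat f_E|\leq\P(E^c)$ for the other $t$. Taking $m$ large we get, by Fourier inversion,
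\[
\|f_E-g\|_{L^\infty}\leq\|\hat f_E-\hat g\|_{L^1}\leq C_N\eps^{N+1}.
\]
We integrate this over $|x|\leq1/\eps$. Outside this interval $f$ and $|g|$ have integral at most $C_N\eps^N$, by the moment bounds. Since $\|f-f_E\|_{L^1}=\P(E^c)$, we obtain \eqref{eq:L1}.

Now let $u:=\sum_{j\leq N}\eps^jq_j$ and $h:=\sqrt\varphi\,(1+u)$. By the definition of the $q_j$ we have $\|h^2-g\|_{L^1}\leq C_N\eps^{N+1}$, so
\[
\big\|\sqrt f-|h|\big\|_{L^2}\leq\|f-h^2\|_{L^1}^{1/2}\leq C_N\eps^{J+1}.
\]
Where $h<0$ we have $|u|>1$. Thus $0\leq|h|-h\leq2\sqrt\varphi\,|u|^N$, and the last function has $L^2$ norm at most $C_N\eps^N$. Dropping from $h$ the terms with $j>J$ costs at most $C_N\eps^{J+1}$, and the proof is complete.
\end{proof}

For non-degenerate $\ell,\ell'$ we define
\begin{equation}\label{eq:delta}
\delta_d(\ell,\ell'):=\min\left\{1,\ \sqrt d\,\frac{|e_1-e_1'|}{s}+\Big|\log\frac{s'}s\Big|+\frac1{\sqrt d}\Big|\frac{e_3}{s^3}-\frac{e_3'}{s'^3}\Big|\right\}.
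\end{equation}

\begin{theorem}\label{thm:hell}
Let $d\geq2$ and let $\ell,\ell'$ be non-degenerate, with arbitrary numbers of entries.
\begin{enumerate}
\item If $k\geq3$ and $e_j=e_j'$ for all $j<k$, then
\begin{equation}\label{eq:sharp}
\left|d^{k/2-1}H(\mu_d^\ell,\mu_d^{\ell'})-\frac{\sqrt{k!}\ \Cat_{k-1}}4\,\frac{|e_k-e_k'|}{s^k}\right|\leq\frac{C_k}{\sqrt d},
\end{equation}
and $H(\mu_d^\ell,\mu_d^{\ell'})\leq C_kd^{1-k/2}$.
\item In all cases, with an absolute constant $C$,
\[
C^{-1}\delta_d(\ell,\ell')-\frac Cd\leq H(\mu_d^\ell,\mu_d^{\ell'})\leq C\delta_d(\ell,\ell')+\frac Cd.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In the first statement, $X_d(\ell)$ and $X_d(\ell')$ are obtained from the squared norms by the same affine map, which preserves $H$. By \eqref{eq:triang}, $\lambda_j=\lambda_j'$ for $j<k$ and $\lambda_k-\lambda_k'=c_{k,d}(e_k-e_k')/s^k$. Letting $d\to+\infty$ in this identity and using $|\lambda_k|,|\lambda_k'|\leq20^k$, we see that $|e_k-e_k'|/s^k\leq C_k$. By Proposition \ref{prop:edge} with $J=k-2$,
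\[
\Big\|\sqrt f-\sqrt{f'}-\tfrac12d^{1-k/2}(\lambda_k-\lambda_k')\He_k\sqrt\varphi\Big\|_{L^2}\leq C_kd^{(1-k)/2},
\]
where $f'$ denotes the density of $X_d(\ell')$. Both assertions follow from \eqref{eq:triang}.

For the second statement we may assume that $d$ is large. Define $\Psi:\R^3\to L^2(\R)$ by
\[
\Psi(a,u,w)(x):=\ee^{-u/2}\sqrt{\varphi(y)}\,\Big(1+\frac w2\He_3(y)\Big),\qquad y=\ee^{-u}(x-a).
\]
Take $a=\sqrt d\,(e_1'-e_1)/(2s)$, $u=\log(s'/s)$, $w=\lambda_3/\sqrt d$ and $w'=\lambda_3'/\sqrt d$. Then $H(\mu_d^\ell,\mu_d^{\ell'})$ is the distance between the laws of $X_d(\ell)$ and $a+\ee^uX_d(\ell')$. By Proposition \ref{prop:edge} with $J=1$, it differs from $\|\Psi(0,0,w)-\Psi(a,u,w')\|_{L^2}$ by at most $C/d$.

The map $\Psi$ is of class $C^1$. Its partial derivatives at the origin are $\frac12\He_j\sqrt\varphi$, $j=1,2,3$, which are linearly independent. So $\Psi$ is bi-Lipschitz on some cube $[-\eta,\eta]^3$. Since $|w|,|w'|\leq C/\sqrt d$, this proves the statement when $|a|,|u|\leq\eta$. Otherwise,
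\[
\int\Psi(0,0,0)\Psi(a,u,0)\,dx=(\cosh u)^{-1/2}\exp\Big(-\frac{a^2}{4+4\ee^{2u}}\Big)
\]
is bounded away from $1$, and the terms containing $w,w'$ have norm at most $C/\sqrt d$. In this case both $H$ and $\delta_d$ lie between two positive absolute constants.
\end{proof}

\section{Recovery of the lengths for classical Pearson random walks}\label{sec:classical}
Here the lengths do not change with the dimension. We work in the setting of \citet[Section 4]{BCM}.

\begin{hyp}\label{hyp:base}
Let $n\geq2$.
\begin{enumerate}
\item $\vett L$ is a random vector in $[0,+\infty)^n$, with arbitrary law.
\item For each $d\geq2$, the vectors $\vett U_1^{(d)},\ldots,\vett U_n^{(d)}$ are independent and uniform on the unit sphere of $\R^d$.
\item The whole array $\{\vett U_i^{(d)}\}_{i,d}$ is independent of $\vett L$.
\end{enumerate}
\end{hyp}

A \emph{coupling} is a choice of the joint law of this array. In the \emph{independent coupling} all its entries are independent. In the \emph{nested coupling} $\vett U_i^{(d)}$ is the normalisation of $(Z_{i,1},\ldots,Z_{i,d})$, where the $Z_{i,h}$ are i.i.d.\ standard Gaussian variables. These are the constructions in Remark 4.2(2) and in formula (9) of \cite{BCM}. We write $R_d=|\vett S_{d,n}|_2^2$ and $e_k=e_k(\vett L)$, and $\T$ is the tail $\sigma$-field of $\{R_d\}_{d\geq2}$. A random variable is $\T$-measurable precisely when, for every $D$, it is a.s.\ a function of the norms in the dimensions $d\geq D$.

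\begin{lemma}\label{lem:tail}
Let $\nu_\ell$ be the conditional law of a real random sequence $Y$ given $\vett L=\ell$, and let $\pi$ be a Borel map from $[0,+\infty)^n$ to a Euclidean space. Suppose that, for every tail set $B$, the number $\nu_\ell(B)$ is $0$ or $1$ and depends only on $\pi(\ell)$. Then the tail $\sigma$-field of $Y$ is contained in $\sigma(\pi(\vett L))$.
\end{lemma}
\begin{proof}
Let $A$ be a tail event. For every $D$ we have $A=\{Y\in B_D\}$ a.s., where $B_D$ depends only on the coordinates from the $D$-th on. Then $B:=\limsup_DB_D$ is a tail set and $A=\{Y\in B\}$ a.s. As $\psi(\ell):=\nu_\ell(B)$ is $0$ or $1$, the indicator of $A$ equals $\psi(\vett L)$ a.s. If $\vett L'$ is a conditionally independent copy of $\vett L$ given $\pi(\vett L)$, then $\psi(\vett L')=\psi(\vett L)$ a.s. So the conditional variance of $\psi(\vett L)$ given $\pi(\vett L)$ vanishes.
\end{proof}

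We treat independent directions along an arbitrary sequence of dimensions, since this explains where the number three comes from.

\begin{theorem}\label{thm:indep}
Let $\vett L$ be as in Hypothesis \ref{hyp:base}, and let $d_i\geq2$ be integers with $d_i\to+\infty$, repetitions being allowed. Let $Y_i$ be the squared norm of a walk in $\R^{d_i}$ with lengths $\vett L$, all the directions being independent of each other and of $\vett L$. Then the tail $\sigma$-field of $\{Y_i\}$ is
\[
\sigma\Big(|\vett L|_{2k}\ :\ k\in\N,\ \sum_id_i^{\,2-k}=+\infty\Big).
\]
In particular, under the independent coupling $\T=\sigma(|\vett L|_2,|\vett L|_4,|\vett L|_6)$. In that case, a.s.,
\begin{equation}\label{eq:limits}
e_2=\lim_{D\to+\infty}\frac1{4D}\sum_{d=2}^Dd\,(R_d-e_1)^2,\qquad e_3=\lim_{D\to+\infty}\frac1{48\log D}\sum_{d=2}^Dd\,(R_d-e_1)^3.
\end{equation}
\end{theorem}
\begin{proof}
Let $K\in\{2,3,\ldots,+\infty\}$ be the supremum of the $k$ for which the series diverges. We first show that $e_k$ is tail measurable for every finite $k\leq K$. All limits are proved conditionally on $\vett L$, so no moment of $\vett L$ is needed. By \eqref{eq:low}, $Y_i\to e_1$ in probability. The variables $d_i(Y_i-e_1)^2/4$ are conditionally independent, with mean $e_2$ and bounded variance, so their averages tend to $e_2$ a.s. This settles $k=1,2$.

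Let $3\leq k\leq K$ and suppose that $e_1,\ldots,e_{k-1}$ are tail measurable. On $\{s=0\}$ we have $e_k=0$. On $\{s>0\}$ put $X_i:=\sqrt{d_i}\,(Y_i-e_1)/(2s)$. By \eqref{eq:triang},
\[
\E[X_i^k\mid\vett L]=a_i\frac{e_k}{s^k}+m_i,\qquad a_i:=k!\,c_{k,d_i}d_i^{1-k/2}\approx d_i^{1-k/2},
\]
where $m_i$ is a function of $e_1,\ldots,e_{k-1}$. The conditional variance of $X_i^k$ is at most $C_k$. Moreover $A_D:=\sum_{i\leq D}a_i^2\to+\infty$ and $\sum_ia_i^2/A_i^2<+\infty$. The Kolmogorov strong law gives
\[
\lim_{D\to+\infty}\frac1{A_D}\sum_{i\leq D}a_i(X_i^k-m_i)=\frac{e_k}{s^k}\qquad\text{a.s. on }\{s>0\}.
\]
Finitely many terms do not affect the limit, so $e_k$ is tail measurable. For $d_i=i+1$ we have $K=3$, and by \eqref{eq:low} the limits just found are \eqref{eq:limits}.

For the opposite inclusion we apply Lemma \ref{lem:tail} with $\nu_\ell=\bigotimes_i\mu_{d_i}^\ell$ and $\pi=(e_k)_{k\leq\min\{K,n\}}$. Tail sets have measure $0$ or $1$ by the Kolmogorov zero--one law. Let $\pi(\ell)=\pi(\ell')$. If $K\geq n$, or if the vectors are degenerate, then $\nu_\ell=\nu_{\ell'}$. Otherwise Theorem \ref{thm:hell}(1) with $k=K+1$ gives
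\begin{equation}\label{eq:summable}
\sum_iH^2(\mu_{d_i}^\ell,\mu_{d_i}^{\ell'})\leq C_K\sum_id_i^{\,2-(K+1)}<+\infty,
\end{equation}
so $\nu_\ell$ and $\nu_{\ell'}$ agree on tail sets.
\end{proof}

Observing the positions, and the low dimensions as well, does not remove the obstruction.

\begin{cor}\label{cor:sing}
Under the independent coupling, the laws of $\{\vett S_{d,n}\}_{d\geq2}$ for two deterministic vectors $\ell,\ell'$ are mutually singular if and only if $|\ell|_p\neq|\ell'|_p$ for some $p\in\{2,4,6\}$. They are equivalent if $|\ell|_p=|\ell'|_p$ for $p\in\{1,2,4,6\}$ and no entry of $\ell$ or $\ell'$ exceeds $|\ell|_1/2$.
\end{cor}
\begin{proof}
If one of the three norms differs, \eqref{eq:BCM} and \eqref{eq:limits} separate the laws. Suppose that they all agree and that the vectors are non-degenerate, since otherwise the laws coincide. By Lemma \ref{lem:split}(2) no pair $\mu_d^\ell,\mu_d^{\ell'}$ is singular, and under the last assumptions all pairs are equivalent. We conclude by \eqref{eq:summable} and the Kakutani dichotomy.
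\end{proof}

The three recoverable quantities emerge at very different speeds. We set
\[
r_1(D):=D^{-1},\qquad r_2(D):=D^{-1/2},\qquad r_3(D):=(\log D)^{-1/2},
\]
and we write $\P_\ell$ for the probability under the independent coupling with $\vett L=\ell$.

\begin{theorem}\label{thm:rates}
Let $k\in\{1,2,3\}$.
\begin{enumerate}
\item There are functions $\hat e_{k,D}$ of $R_2,\ldots,R_D$ such that $(\hat e_{k,D}-e_k(\ell))/r_k(D)$ is bounded in $\P_\ell$-probability, uniformly for $|\ell|_2$ bounded.
\item If $\ell$ has at least three distinct positive entries, there are $c>0$ and $\ell_D\to\ell$ such that, for all large $D$ and every Borel function $\theta_D$ of $\vett S_{2,n},\ldots,\vett S_{D,n}$,
\[
\max_{\ell'\in\{\ell,\ell_D\}}\P_{\ell'}\big(|\theta_D-e_k(\ell')|\geq c\,r_k(D)\big)\geq\frac14.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
All sums run over $2\leq d\leq D$. Let $\hat e_{1,D}:=\sum dR_d/\sum d$. Its error $u$ has mean $0$ and variance $4e_2/\sum d=O(D^{-2})$. Put $\Delta_d:=R_d-e_1$. By \eqref{eq:low} and Proposition \ref{prop:cum}, $\sum d\Delta_d^2$ has mean $4e_2(D-1)$ and variance $O(D)$, while $\sum d\Delta_d^3$ has mean $48e_3\log D+O(1)$ and variance $O(\log D)$. Replacing $e_1$ by $\hat e_{1,D}$ changes these two sums by $-u^2\sum d$ and by $-3u\sum d\Delta_d^2+2u^3\sum d$, which are bounded in probability. So the averages in \eqref{eq:limits}, with this replacement, prove the first statement.

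For the second we use the two-point method of Le Cam. By the Vandermonde determinant, $(p_1,p_2,p_3)$ has rank three at $\ell$, and hence so does $(e_1,e_2,e_3)$. Given $c>0$, we can thus find $\ell_D\to\ell$ such that, for large $D$, $e_k(\ell_D)=e_k(\ell)+2c\,r_k(D)$ and the other two of $e_1,e_2,e_3$ are unchanged. Then $\delta_d(\ell,\ell_D)\leq C_\ell\,c\,r_k(D)d^{1-k/2}$, so $\sum\delta_d^2\leq C_\ell c^2$. We use Lemma \ref{lem:split}(3) for $d$ below a fixed $D_0$, and Theorem \ref{thm:hell}(2) for the other $d$, to get
\[
\limsup_{D\to+\infty}\sum H^2(\mu_d^\ell,\mu_d^{\ell_D})\leq C_\ell c^2+\frac C{D_0}.
\]
This is less than $1/4$ for suitable $c$ and $D_0$. For large $D$, the probabilities of any event determined by $\vett S_{2,n},\ldots,\vett S_{D,n}$ under $\P_\ell$ and $\P_{\ell_D}$ then differ by at most $1/2$. The two events $\{|\theta_D-e_k(\ell')|<c\,r_k(D)\}$ are disjoint, so the two error probabilities add up to at least $1/2$.
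\end{proof}

Under the nested coupling, a comparison of consecutive dimensions isolates a single Gaussian coordinate of each direction. This gives much more information.

\begin{theorem}\label{thm:nested}
Assume Hypothesis \ref{hyp:base} with the nested coupling. Then $\T=\sigma(e_1,\ldots,e_n)$, which is the $\sigma$-field generated by the decreasing rearrangement of $\vett L$.
\end{theorem}
\begin{proof}
Let $A_{ij}(d):=\sum_{h\leq d}Z_{i,h}Z_{j,h}$, $a_i(d):=A_{ii}(d)/d$ and $w_{ij}(d):=(a_i(d)a_j(d))^{-1/2}$. Then
\[
M_d:=d\,(R_d-e_1)=\sum_{i\neq j}L_iL_jA_{ij}(d)w_{ij}(d).
\]
Almost surely $Z_{i,d}=O(\sqrt{\log d})$. By the law of the iterated logarithm, a.s.\ $A_{ij}(d)=O(\sqrt{d\log d})$ for $i\neq j$ and $w_{ij}(d)=1+O(\sqrt{\log d/d})$. Since $a_i(d)-a_i(d-1)=(Z_{i,d}^2-a_i(d-1))/d$, we also have $w_{ij}(d)-w_{ij}(d-1)=O(\log d/d)$. Therefore
\[
M_d-M_{d-1}=\sum_{i\neq j}L_iL_jZ_{i,d}Z_{j,d}+O\big(d^{-1/2}\log^{3/2}d\big)\qquad\text{a.s.}
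\]
Given $\vett L$, the main terms are i.i.d.\ Gaussian quadratic forms. Their matrix $\mathsf B$ has zero diagonal and off-diagonal entries $L_iL_j$. By the strong law, for each $t\in\R$ the limit
\[
\chi(t):=\lim_{D\to+\infty}\frac1D\sum_{d=3}^D\ee^{\ii t(M_d-M_{d-1})}
\]
exists a.s.\ and satisfies $\chi(t)^{-2}=\det(I-2\ii t\mathsf B)$. It is $\T$-measurable, because $e_1$ is. The principal minor of $\mathsf B$ on a set $F$ of $k$ indices equals $(-1)^{k-1}(k-1)\prod_{i\in F}L_i^2$. Hence
\[
\chi(t)^{-2}=1-\sum_{k=2}^n(k-1)\,e_k\,(2\ii t)^k,
\]
and finitely many values of $t$ determine $e_2,\ldots,e_n$.

Conversely, $R_d$ is invariant under permutations of the first $d$ of the i.i.d.\ vectors $(Z_{1,h},\ldots,Z_{n,h})$. By the Hewitt--Savage zero--one law, given $\vett L=\ell$, every tail set has probability $0$ or $1$. This probability is symmetric in the entries of $\ell$, so Lemma \ref{lem:tail} applies with $\pi=(e_1,\ldots,e_n)$.
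\end{proof}

At the other extreme, the rescaled angles between the steps can be frozen.

\begin{theorem}\label{thm:frozen}
For every $n\geq2$ there is a coupling with the following property. For every $\vett L$ as in Hypothesis \ref{hyp:base} there is a standard Gaussian variable $G$, independent of $\vett L$, such that a.s.
\begin{equation}\label{eq:frozen}
|\vett S_{d,n}|_2^2=|\vett L|_2^2+\frac{2s(\vett L)\,G}{\sqrt d}\qquad\text{for all sufficiently large }d.
\end{equation}
Consequently $\T=\sigma(|\vett L|_2,\,s(\vett L)G)$. If $\vett L$ is a.s.\ non-degenerate, then $\T\cap\sigma(\vett L)=\sigma(|\vett L|_2)$.
\end{theorem}
\begin{proof}
We identify $w=(w_{ij})_{i<j}$ with a symmetric matrix with zero diagonal. For $d\geq n$, the vector $\vett W_d:=(\sqrt d\,\langle\vett U_i^{(d)},\vett U_j^{(d)}\rangle)_{i<j}$ has a density $f_d$ proportional to
\[
\det(I+w/\sqrt d)^{(d-n-1)/2}
\]
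on the set where $I+w/\sqrt d$ is positive definite, and zero elsewhere \citep[Theorem 5.1.3]{Muirhead}. This expression tends to $\exp(-\frac12\sum_{i<j}w_{ij}^2)$ locally uniformly. By the central limit theorem $\vett W_d$ converges in law to a standard Gaussian vector, so the normalising constants converge as well. Hence $f_d$ tends pointwise to the standard Gaussian density $f_\infty$.

We now use the coupling associated with pointwise convergence of densities, see \citet[Chapter 1]{Thorisson}. Let $g_D:=\inf_{d\geq D}f_d$ for $D\geq n$ and $g_{n-1}:=0$, so that $g_D\uparrow f_\infty$. Independently of $\vett L$, take $(T,\vett W)$ with
\[
\P(T=D,\ \vett W\in dw)=(g_D-g_{D-1})(w)\,dw,\qquad D\geq n.
\]
Then $T<+\infty$ a.s.\ and $\vett W$ is standard Gaussian. For $d\geq T$ set $\vett W_d:=\vett W$. For $n\leq d<T$ sample $\vett W_d$ independently, with density proportional to $f_d-g_d$. Since $\P(T>d)=\int(f_d-g_d)$, the density of $\vett W_d$ is $f_d$. For $d\geq n$, sample the directions from their conditional law given $\vett W_d$; for $d<n$, sample them independently. This is a coupling. It satisfies \eqref{eq:frozen} for $d\geq T$, with $G:=s^{-1}\sum_{i<j}L_iL_jW_{ij}$ on $\{s>0\}$ and $G:=W_{12}$ on $\{s=0\}$. Given $\vett L$, this variable is standard Gaussian.

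Both $e_1$ and $sG$ are $\T$-measurable by \eqref{eq:frozen}. They generate $\T$, because tail sets ignore finitely many coordinates. Finally, let $\vett L$ be a.s.\ non-degenerate, and suppose that $\Phi(\vett L)=F(e_1,sG)$ a.s., with $\Phi,F$ bounded and Borel. By the Fubini theorem, for almost every value $\ell$ of $\vett L$ we have $F(e_1(\ell),y)=\Phi(\ell)$ for Lebesgue-almost every $y$. So $\Phi(\vett L)=\int F(e_1,y)\varphi(y)\,dy$ a.s., which is a function of $|\vett L|_2$.
\end{proof}

\begin{remark}
In each fixed dimension the walk has the same law under the three couplings. The differences between Theorems \ref{thm:indep}, \ref{thm:nested} and \ref{thm:frozen} are therefore invisible to limit theorems in distribution or in mean for $|\vett S_{d,n}|_2$.
\end{remark}

\section{Recovery of the lengths in the general case}\label{sec:general}
We now let the number and the lengths of the steps vary with $d$, as in \citet[Section 5]{BCM}, and we keep the directions independent. Because Theorem \ref{thm:hell} is uniform, no growth or moment condition is needed.

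\begin{hyp}\label{hyp:gen}
Let $\{n_d\}_{d\geq2}$ be any sequence of integers with $n_d\geq2$.
\begin{enumerate}
\item For each $d$, $\vett L^{(d)}$ is an a.s.\ non-degenerate random vector in $[0,+\infty)^{n_d}$. The joint law of these vectors is arbitrary.
\item The directions $\vett U_i^{(d)}$, $i\leq n_d$, $d\geq2$, are uniform, independent of each other and independent of all the lengths.
\end{enumerate}
\end{hyp}

We denote by $\nu_D$ the law of the sequence of positions $\{\sum_iL_i^{(d)}\vett U_i^{(d)}\}_{d\geq D}$.

\begin{theorem}\label{thm:general}
Let $\{\vett L^{(d)}\}$ and $\{\vett L'^{(d)}\}$ satisfy Hypothesis \ref{hyp:gen}, possibly with different numbers of steps, and let $\nu_D,\nu_D'$ be the corresponding laws.
\begin{enumerate}
\item Let $k\geq3$. If the array $\{|\vett L^{(d)}|_{2j}:j\leq k,\ d\geq2\}$ has the same law for the two families, then
\[
H(\nu_D,\nu_D')\leq C_kD^{1-k/2},\qquad D\geq2.
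\]
The exponent cannot be improved, even for deterministic lengths that do not depend on $d$.
\item If the lengths are deterministic, then $\nu_2$ and $\nu_2'$ agree on tail sets if and only if
\begin{equation}\label{eq:criterion}
\sum_{d\geq2}\delta_d\big(\vett L^{(d)},\vett L'^{(d)}\big)^2<+\infty,
\end{equation}
with $\delta_d$ as in \eqref{eq:delta}. If the series diverges, they are mutually singular.
\end{enumerate}
\end{theorem}
\begin{proof}
In the first statement, we sample the array of norms and then the two families from their conditional laws. In this way the norms agree a.s. Given the lengths, \eqref{eq:product} and Theorem \ref{thm:hell}(1), applied with $k+1$, bound the squared distance by $C_k\sum_{d\geq D}d^{1-k}\leq C_kD^{2-k}$. Joint convexity of $H^2$ removes the conditioning.

For optimality, take $\ell$ with exactly $k+1$ entries, all distinct and positive. By the inverse function theorem there is $\ell'$ with $e_j'=e_j$ for $j\leq k$ and $e_{k+1}'\neq e_{k+1}$. By \eqref{eq:sharp}, $H^2(\mu_d^\ell,\mu_d^{\ell'})\approx d^{1-k}$ for large $d$. Then \eqref{eq:product} gives $H^2(\nu_D,\nu_D')\approx D^{2-k}$.

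Since $\sum d^{-2}<+\infty$, Theorem \ref{thm:hell}(2) shows that \eqref{eq:criterion} is equivalent to the summability of the squared Hellinger distances. The second statement follows from the Kakutani dichotomy.
\end{proof}

\begin{remark}
Condition \eqref{eq:criterion} is an analogue of the square-summability criterion of \cite{Shepp} for translates of an i.i.d.\ sequence. Here it has a location term, a scale term and a skewness term. All the remaining features of the lengths together contribute $O(1/d)$ to the distance, which is square-summable.
\end{remark}

\section{Examples}\label{sec:examples}
Throughout this section, the directions of different walks are independent.

\begin{example}
Let $\vett L$ have a Dirichlet law with positive parameters, so that $|\vett L|_1=1$. Then its decreasing rearrangement is $\T$-measurable if and only if $n\leq4$.

If $n\geq5$, the Descartes rule of signs shows that the matrix $(\ell_i^m)$, $m\in\{0,1,3,5,7\}$, has rank five when the $\ell_i$ are distinct and positive. So $(p_1,\ldots,p_4)$ is a submersion almost everywhere on the simplex, and its law has a density on $\R^4$. Hence $|\vett L|_8$ is not a function of $|\vett L|_2,|\vett L|_4,|\vett L|_6$, and by Theorem \ref{thm:indep} it is not $\T$-measurable.

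If $n\leq4$, we use a classical argument, see \cite{Steinig}. Suppose that $|\ell|_p=|\ell'|_p$ for $p=1,2,4,6$, and let $N(x):=\#\{i:\ell_i>x\}-\#\{i:\ell_i'>x\}$. This integer-valued function has compact support and total variation at most $8$, so it changes sign at most three times. By the Descartes rule, some non-zero combination $P$ of $1,x,x^3,x^5$ satisfies $PN\geq0$ a.e.\ on $(0,+\infty)$. Our assumption gives $\int_0^{+\infty}PN\,dx=0$, so $N=0$ and $\ell'$ is a permutation of $\ell$.
\end{example}

\begin{example}
Theorem \ref{thm:indep} shows that $|\vett L|_6$ is only just recoverable. It is recovered from the prime dimensions alone, since the reciprocals of the primes have infinite sum. Along the perfect squares, the tail $\sigma$-field is only $\sigma(|\vett L|_2,|\vett L|_4)$. If we observe $\lceil d^a\rceil$ walks in each dimension $d$, with $a\geq0$, the tail $\sigma$-field is generated by the norms $|\vett L|_{2k}$ with $k\leq a+3$. Each further norm thus costs one more power of $d$ in the number of observations.
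\end{example}

\begin{example}
We take the walks of \citet[Examples 6.1 and 6.2]{BCM} and compare $n_d\geq2$ steps with $2n_d$ steps.

For the lengths $(1,1/2,\ldots,1/n)$, doubling $n$ changes $e_1$ by an amount of order $1/n$ and changes $e_2,e_3$ by $O(1/n)$, while $s\approx1$. So $\delta_d\approx\min\{1,\sqrt d/n_d\}$. By Theorem \ref{thm:general}, a tail event detects the doubling if and only if $\sum_dd/n_d^2=+\infty$.

For $n$ steps of length $n^{-1/2}$ we have $e_1=1$, $e_2=(1-1/n)/2$ and $e_3=(1-1/n)(1-2/n)/6$. So $\delta_d\approx1/n_d$, and the doubling is detected if and only if $\sum_dn_d^{-2}=+\infty$. When $n_d\approx d^\beta$, the two conditions read $\beta\leq1$ and $\beta\leq1/2$, respectively.
\end{example}

\end{document}
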